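\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\FOeq}{\ensuremath{\mathrm{FO}[\sim]}}
\newcommand{\FOtwoeq}{\ensuremath{\mathrm{FO}^2[\sim]}}
\newcommand{\Bal}{\textsc{BalSynth}}
\newcommand{\N}{\mathbb N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\up}{\mathord{\uparrow}}
\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{Exchange rates in \FOeq{} synthesis\\
for data words with partitioned processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given an \FOeq{} specification on data words, with processes partitioned between the players, how many processes does System need against $n$ processes of Environment? We prove that this number, divided by $n$, always has a limit in $[0,\infty]$. Already with two variables, the limit can be any positive real computable in sublinear space, and it is undecidable whether System wins for some equal number of processes on both sides.
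\end{abstract}

\section{Introduction}

In Church's synthesis problem~\cite{Church}, solved by B\"uchi and Landweber~\cite{BL}, one looks for a strategy with which System meets a specification against every behaviour of Environment. B\'erard, Bollig, Lehaut and Sznajder~\cite{BBLS} carried this problem over to systems with an unspecified number of processes. Executions are then data words, in which every action is tagged with the process performing it, and specifications are first order sentences.

Most variants of this problem are undecidable. Grange and Lehaut~\cite{GL23} found an exception: the logic \FOeq, which can tell whether two actions share a process but sees no order, when each process belongs to one player. One may think of Environment's processes as sensors and of System's as actuators. Their algorithm decides whether System wins for \emph{some} number of sensors and \emph{some} number of actuators. It does so by showing that only boundedly many pairs of numbers need to be tried.

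This says little about large systems. If sensors keep being added, how fast must actuators be added for the specification to remain realisable? Is there a definite number of actuators per sensor, or can the proportion oscillate forever?

We show that every \FOeq{} specification has such an \emph{exchange rate}. The difficulty is that a strategy for $n$ processes cannot simply be played twice to get one for $2n$ processes: both players can stockpile half-used processes and spend them much later. We rescale strategies by erasing loops from their memory at random.

Since \FOeq{} only counts up to a threshold, one might expect the rate to be a rational number that can be read off the formula. We show that it can be $\sqrt2$ or $\pi$, and that no algorithm compares it with $1$. The same reduction shows that the decidability theorem of~\cite{GL23} fails, even for two variables, if the players are required to have equally many processes.

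\section{Preliminaries}

\paragraph*{Data words.}
We use the partitioned setting of~\cite{BBLS,GL23}. System and Environment have disjoint finite sets of actions $A_S,A_E$ and disjoint finite sets of processes $\mathbb P_S,\mathbb P_E$. A \emph{data word} is a finite or infinite word over $(A_S\times\mathbb P_S)\cup(A_E\times\mathbb P_E)$.

\paragraph*{First order logic.}
The structure associated with a data word has the positions and the processes as elements. It has a unary predicate for each action, unary predicates $\mathbb P_S$ and $\mathbb P_E$ for the processes, and an equivalence $\sim$ whose classes consist of a process and its positions. First order logic over this signature is \FOeq, and \FOtwoeq{} is its two-variable fragment.

\paragraph*{Synthesis.}
A strategy for System maps each finite data word either to a letter of $A_S\times\mathbb P_S$ or to a pass. A data word is \emph{compatible} with the strategy if each System letter is the one prescribed after the preceding prefix and, when the word is finite, the strategy passes at its end. It is \emph{fair} if it has infinitely many System letters whenever the strategy proposes a letter after infinitely many prefixes. The strategy is \emph{winning} for $\varphi$ if all fair compatible words satisfy $\varphi$.

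Let $\Win(\varphi)$ be the set of pairs $(m,n)$ such that System has a winning strategy when $|\mathbb P_S|=m$ and $|\mathbb P_E|=n$. We study
\[
f_\varphi(n):=\min\{m:(m,n)\in\Win(\varphi)\}\in\N\cup\{\infty\}
\qquad\text{and}\qquad
\rho(\varphi):=\lim_{n\to\infty}\frac{f_\varphi(n)}n\,.
\]
We call $\rho(\varphi)$ the \emph{exchange rate} of $\varphi$. The \emph{balanced} synthesis problem $\Bal(\mathcal L)$ asks, given the actions and $\varphi\in\mathcal L$, whether $(n,n)\in\Win(\varphi)$ for some $n$.

\paragraph*{Pebble games.}
The following is a variant of the parametrised vector games of~\cite{BBLS}. Each player has a finite poset of \emph{locations} with a least element $\bot$, on which all their pebbles start. There is a threshold $\kappa\geq1$, and the \emph{view} of a player gives the number of their pebbles on each location, truncated at $\kappa$. Each pair of views is \emph{favourable} to exactly one player. The other player must move some of their own pebbles upwards so that the pair becomes favourable to them, and loses if this is impossible. Plays have bounded length, so the game is determined.

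By the normal form of~\cite[Theorem~6]{BBLS}, for every $\varphi\in\FOeq$ there are integers $\kappa$ and $\kappa'$ with the following property. Take as the location of a process the vector that counts its occurrences of each action up to $\kappa'$, and order locations componentwise. Then the truth of $\varphi$ depends only on the two views. Declaring the pairs that satisfy $\varphi$ favourable to System gives the \emph{pebble game of $\varphi$}. The next statement is essentially~\cite[Lemma~11]{BBLS}; we include the argument for our conventions.

\begin{lemma}\label{lem:pebble}
We have $(m,n)\in\Win(\varphi)$ if and only if System wins the pebble game of $\varphi$ with $m$ pebbles against $n$.
\end{lemma}

\begin{proof}
Suppose System wins the pebble game. Whenever no move is in progress and the current word violates $\varphi$, System treats all Environment actions since the last decision as one move, and starts playing the answer letter by letter. By fairness every answer is completed. There are finitely many answers and the views stabilise, so the final views satisfy $\varphi$.

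Suppose Environment wins the pebble game, and fix a strategy for System. When it is System's turn, let System play alone. If the resulting finite or infinite word violates $\varphi$, it is a fair compatible counterexample. Otherwise Environment interrupts once the locations have stabilised, and plays its answer. The second case occurs only finitely often.
\end{proof}

\paragraph*{Known results.}
B\'erard et al.~\cite{BBLS} showed that for \FOeq{} the winner need not stabilise when both $m$ and $n$ grow. Grange and Lehaut~\cite{GL23} proved that emptiness of $\Win(\varphi)$ is nevertheless decidable, and later extended this to prefix first order logic~\cite{GL24}. Lemma~1 of~\cite{GL23} states that, for $n$ beyond a bound depending only on $\varphi$, $(m,n+1)\in\Win(\varphi)$ implies $(m,n)\in\Win(\varphi)$. Hence $f_\varphi$ is ultimately nondecreasing. The undecidability results of~\cite{BBLS,GL23} all use either shared processes or a relation ordering the positions.

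Asymptotic ratios between two players' resources are known in other games. The frontier of simulation between one-counter nets lies in a belt of rational slope (see~\cite{HLMT}), and threshold budgets in acyclic poorman discrete-bidding games are asymptotically linear~\cite{AMSTZ}. In both, a player's resource is a single number. A one-player relative of $\rho(\varphi)$ is the tropical joint spectral radius. It exists by subadditivity, and comparing it with a threshold is undecidable~\cite{DGM}.

\paragraph*{Contributions.}
Table~\ref{tab:results} lists our results. The convergence theorem holds for all of \FOeq, while the constructions need only \FOtwoeq.

\begin{table}[ht]
\def\arraystretch{1.2}
\centering
\begin{tabular}{|l|l|}
\hline
Question & Answer for \FOtwoeq{} and \FOeq\\
\hline
Is some $(m,n)$ winning? & decidable~\cite{GL23}\\
Is some $(n,n)$ winning? & \textbf{undecidable} (Th.~\ref{th:balanced})\\
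Does $\rho(\varphi)$ exist in $[0,\infty]$? & \textbf{always} (Th.~\ref{th:rate})\\
Is $\rho(\varphi)<1$? & \textbf{undecidable} (Th.~\ref{th:balanced})\\
Which rates occur? & \textbf{at least all positive sublinear-space reals} (Th.~\ref{th:reals})\\
\hline
\end{tabular}
\caption{Synthesis with partitioned processes. Bold entries are proved here.}
\label{tab:results}
\end{table}

\section{\FOeq{} specifications have an exchange rate}

We first prove that strategies can be rescaled in a class of games with counters. We then translate pebble games into this class, and obtain the exchange rate in Theorem~\ref{th:rate}. All norms and distances are $\ell^1$.

\subsection{Rescaling strategies}

A \emph{debt game} is played on a finite directed graph without dead ends, from a fixed initial vertex. The owner of the current vertex chooses the next edge. There are finitely many counters, initially zero, and each edge increments, decrements, resets or ignores each counter. Decrementing a counter whose value is zero leaves it at zero and adds one to its \emph{debt}. Debts are never repaid or reset. We write $D(\pi)$ for the vector of debts after a path $\pi$. One counter, the \emph{clock}, is decremented by every edge, so its debt is the length of $\pi$.

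Let $X$ be a set of nonnegative real vectors and let $n>0$ be real. A player \emph{forces $X$ at scale $n$} if they can ensure that some prefix $\pi$ of the play satisfies $D(\pi)\in nX$. If $X$ is bounded by $H$ in norm, this prefix has length at most $Hn$. Let $X^\varepsilon$ be the set of nonnegative vectors within distance $\varepsilon$ of a point of $X$.

We extend the operations to real values $z$ and debts $D$ by letting a decrement map $(z,D)$ to $((z-1)^+,D+(1-z)^+)$. Every operation is then nonexpansive. In particular, deleting one operation other than a reset from a sequence changes the final debt by at most one.

The first lemma multiplies the scale by a fixed factor. The player consults an imaginary play, as in the control with a guide of Krasovskii and Subbotin~\cite{KS}. Here the guide is the real play with some loops erased. Loops of any one length may interact badly with the resets, so we spread the erasures over many lengths.

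\begin{lemma}\label{lem:stretch}
Fix a debt game, $H,\lambda\geq1$ and $\varepsilon>0$. For all large enough $n$ and all $X$ bounded by $H$, a player who forces $X$ at scale $n$ forces $X^\varepsilon$ at scale $\lambda n$.
\end{lemma}

\begin{proof}
We show that there is a constant $c_1$, depending on the game and on $H$, such that for all small $\delta>0$ and all $n$ large enough in terms of $\delta$,
\begin{equation}\label{eq:small}
\text{a player forcing $X$ at scale $(1-\delta)n$ forces $X^{c_1\delta^2}$ at scale $n$.}
\end{equation}
For $\lambda>1$, the lemma follows by applying \eqref{eq:small} $j$ times with the bound $H+1$, where $(1-\delta)^j=1/\lambda$ and $j$ is large. Indeed the total error is $jc_1\delta^2\leq c_1\delta\ln\lambda$.

Let $\sigma$ force $X$ at scale $(1-\delta)n$, with $\delta\leq1/4$. Let $\mathcal E$ be the set of edges, and put
\[
B:=\lceil|\mathcal E|/\delta^2\rceil,\qquad K:=B^2,\qquad p:=\delta/K,\qquad N:=\lceil2Hn\rceil.
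\]
We assume $N\geq B^K$. Fix an arbitrary pure strategy for the opponent.

\medskip\noindent\emph{The guide.}
A \emph{window of level $k$} is an integer interval $(aB^k,(a+1)B^k]$ with $a\in\N$. For $k\geq1$, its \emph{children} are the $B$ windows of level $k-1$ that it contains. Each window $J$ of level $1,\dots,K$ gets an independent coin $\xi_J$, equal to $1$ with probability $p$ and to $0$ otherwise.

Write $e_1e_2\cdots$ for the real play. A window of level $1,\dots,K$ is \emph{uniform} if the same set of edges is played in each of its children. It is \emph{marked} if moreover $\xi_J=1$. If $J$ is uniform and ends at $t$, let $s$ be the first position in its second child with $e_s=e_t$, and put $I_J:=(s,t]$.

The guide $\Gamma_0$ is empty. At time $t$, if our player owns the current vertex, they play $\sigma(\Gamma_{t-1})$. If no marked window ends at $t$, then $\Gamma_t:=\Gamma_{t-1}e_t$. Otherwise $\Gamma_t:=\Gamma_s$, where $(s,t]=I_J$ for the largest marked window $J$ ending at $t$. The guide is always consistent with $\sigma$, it ends in the current vertex, and its proper prefixes are earlier guides.

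Let $\tau$ be the first time at which $D(\Gamma_\tau)\in(1-\delta)nX$, or $N$ if this has not happened by time $N$. Put $\pi:=e_1\cdots e_\tau$. From now on, only windows contained in $[1,\tau]$ count as uniform or marked. We will prove
\begin{equation}\label{eq:main}
\Ex\,\|D(\Gamma_\tau)-(1-\delta)D(\pi)\|=O(\delta^2N),
\end{equation}
where the implied constant depends only on the number of counters.

Unfolding the definition backwards from $\tau$ shows that $\Gamma_\tau$ is obtained from $\pi$ by deleting pairwise disjoint intervals $I_J$, for $J$ in a family $\mathcal D$ of marked windows. Windows are nested or disjoint, so $\mathcal D$ contains every marked window that is maximal for inclusion.

\medskip\noindent\emph{Three estimates.}
First, let $Y$ be the sum of the lengths of the non-maximal marked windows. Such a window needs its own coin and the coin of an ancestor to be $1$. Thus
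\[
\Ex\,Y\leq KN\cdot Kp^2=\delta^2N.
\]

Second, call $(i,k)\in[1,\tau]\times[1,K]$ \emph{exceptional} if the window of level $k$ containing $i$ is not uniform, or if $i$ lies in its first, second or last child. Let $Z$ be the number of exceptional pairs. For an edge $e$, let $\mu_k$ be the total length of the windows of level $k$ inside $[1,\tau]$ in which $e$ is not played. Then $N\geq\mu_0\geq\dots\geq\mu_K$. A window $J\subseteq[1,\tau]$ of level $k$ in which $e$ occurs in some but not all children contributes at least $|J|/B$ to $\mu_{k-1}-\mu_k$. So the non-uniform windows inside $[1,\tau]$ account for at most $|\mathcal E|BN$ pairs. The windows extending beyond $\tau$ account for at most $2B^K\leq2N$. Therefore
\[
pZ\leq p\,(|\mathcal E|BN+2N+3KN/B)=O(\delta^2N).
\]

Third, we use the inequality of Burkholder and Gundy~\cite{BG}: a finite martingale $M$ starting at $0$ satisfies $\Ex\max|M|=O(\Ex\sqrt V)$, with an absolute constant, where $V$ is the sum of the conditional variances of its increments. Order the windows by their right ends, breaking ties by level. Suppose that $a_J$ is determined by the play up to the end of $J$, that $|a_J|\leq|J|$, and that $a_J=0$ unless $J$ lies in a certain, possibly random, interval $b\subseteq[1,\tau]$. The play up to the end of $J$, and the event $J\subseteq[1,\tau]$, depend only on earlier coins. So the partial sums of $\sum_J(\xi_J-p)a_J$ form a martingale $M$. As $\sum_{J\subseteq b}|J|^2\leq2|b|^2$, we get
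\begin{equation}\label{eq:mart}
\Ex\max|M|=O(\sqrt p\;\Ex|b|)=O(\delta^2\,\Ex|b|).
\end{equation}
Call an error term \emph{negligible} if its expected absolute value is $O(\delta^2N)$.

\medskip\noindent\emph{Blocks.}
Fix a counter; until \eqref{eq:main} is proved, $D$ denotes its debt alone. A \emph{block} is a maximal interval of $[1,\tau]$ in which $\pi$ does not reset the counter. Let $w(I)$ be the number of decrements minus the number of increments in $I$. The debt incurred in a block $b$ is
\[
D_b=\max_{t\geq0}w(b\cap[1,t]),
\]
and $D(\pi)=\sum_bD_b$. Let $k_b$ be the number of $k\in[1,K]$ with $B^k\leq|b|$.

A uniform window is \emph{inner} if it contains no reset. Otherwise it is \emph{outer}, and each of its children contains a reset. Suppose $i\in b$ and $(i,k)$ is not exceptional. If the corresponding window is inner, it is contained in $b$. If it is outer, it strictly contains $b$. Hence
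\begin{equation}\label{eq:levels}
\text{this window is inner if $k\leq k_b$, and outer if $k>k_b$.}
\end{equation}

\medskip\noindent\emph{Deleting the inner intervals.}
Let $\pi'$ result from $\pi$ by deleting $I_J$ for the inner $J\in\mathcal D$. All resets survive. For a block $b$, let $Y_b$ and $Z_b$ be the parts of $Y$ and $Z$ due to windows and positions inside $b$. Let $\Lambda_b$ be the largest length of a marked window inside $b$, or $0$ if there is none. For $t\in b$, the deletions lower $w(b\cap[1,t])$ by
\[
\sum_{J\subseteq b\cap[1,t]\text{ uniform}}\xi_J\,w(I_J)+O(Y_b+\Lambda_b).
\]
Replacing each $\xi_J$ by $p$ changes this sum by a value of the martingale $M_b$ with coefficients $w(I_J)$, for $J\subseteq b$ uniform. Moreover, by \eqref{eq:levels},
\[
\sum_{J\subseteq b\cap[1,t]\text{ uniform}}w(I_J)=k_b\,w(b\cap[1,t])+O(Z_b+|b|),
\]
where the term $|b|$ covers the windows of level at most $k_b$ that contain $t$. Take the maximum over $t$, noting that $pk_b<1$. The debt incurred in what remains of $b$ is
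\[
(1-pk_b)D_b+O\bigl(Y_b+\Lambda_b+\max|M_b|+pZ_b+p|b|\bigr).
\]
A marked window $J\subseteq b$ causes a jump of size $(1-p)|J|$ in the martingale $M'_b$ with coefficients $|J|$, for $J\subseteq b$ uniform. So $\Lambda_b\leq4\max|M'_b|$. Apply \eqref{eq:mart} to the first block, to the second, and so on, and add up. The lengths of the blocks sum to at most $N$, so up to a negligible error
\begin{equation}\label{eq:inner}
D(\pi')=\sum_b(1-pk_b)D_b.
\end{equation}

\medskip\noindent\emph{Deleting the outer intervals.}
Now delete from $\pi'$, from right to left, the intervals $I_J$ for the outer $J\in\mathcal D$. The result is $\Gamma_\tau$. At both ends of such an interval the counter is at most $2|J|/B$. By nonexpansiveness, the deletion lowers the final debt by the debt that $\pi'$ incurs in $I_J$, up to $O(|J|/B)$.

Let $D_J$ be the debt that $\pi$ incurs in $J$. Both $\pi$ and $\pi'$ reset the counter in the first child of $J$. So the debt of $\pi'$ in $I_J$ differs from $D_J$ by at most $O(|J|/B)$ plus the number of positions of $J$ missing from $\pi'$, and those positions lie in non-maximal marked windows. The maximal windows are disjoint, and the others contribute $O(Y)$ in all. Hence
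\[
D(\pi')-D(\Gamma_\tau)=\sum_{J\text{ outer}}\xi_JD_J+O(Y+N/B).
\]
By \eqref{eq:mart} with $b=[1,\tau]$, replacing each $\xi_J$ by $p$ causes a negligible error. By \eqref{eq:levels}, $\sum_{J\text{ outer}}D_J=\sum_b(K-k_b)D_b+O(Z)$. Together with \eqref{eq:inner}, this gives, up to a negligible error,
\[
D(\Gamma_\tau)=\sum_b\bigl(1-pk_b-p(K-k_b)\bigr)D_b=(1-\delta)D(\pi).
\]
Summing over the counters proves \eqref{eq:main}.

\medskip\noindent\emph{Removing the coins.}
For some outcome of the coins, the norm in \eqref{eq:main} is $O(\delta^2N)$. Suppose the guide has not reached its target in this outcome. Then $\tau=N$ and $|\Gamma_\tau|\leq Hn\leq N/2$, so the clock alone contributes at least $N/4$ to the norm. This is impossible for small $\delta$. Hence $D(\Gamma_\tau)\in(1-\delta)nX$, and so $D(\pi)\in nX^{c_1\delta^2}$ for a suitable $c_1$. Thus no pure strategy of the opponent avoids $nX^{c_1\delta^2}$ for $N$ steps, and \eqref{eq:small} follows from the determinacy of finite games.
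\end{proof}

In Lemma~\ref{lem:stretch}, the least admissible $n$ depends on $\lambda$. It therefore leaves room for very slow oscillations, such as those of $\sin\log\log n$. The next lemma removes this dependence.

\begin{lemma}\label{lem:multiples}
Suppose that a player of a debt game forces a bounded set $X$ at infinitely many integer scales. For every $\varepsilon>0$, there is an integer $n\geq1$ such that the player forces $X^\varepsilon$ at scale $kn$ for every integer $k\geq1$.
\end{lemma}

\begin{proof}
Let $H$ be a positive integer bounding $X^\varepsilon$, and put $\eta:=\varepsilon/(2H)$. Consider a path of length at most $n$, and measure values and debts in units of $n$. The path acts on each counter by a map of the form
\[
(z,D)\mapsto\bigl(\theta\,(z-a)^++b,\ D+(a-z)^++c\bigr),\qquad\theta\in\{0,1\},\quad a,b,c\in[0,1].
\]
Its \emph{kind at scale $n$} consists of its last vertex and of these parameters, rounded to a fixed finite grid. We take the grid so fine that the maps of two paths of the same kind, possibly at different scales, are everywhere within distance $\eta$.

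The \emph{colour} of $n$ is the set of pairs $(q,\mathcal C)$ such that, from vertex $q$, the player can force a prefix of length at most $n$ whose kind at scale $n$ is in $\mathcal C$. There are finitely many colours. So infinitely many of the scales at which $X$ is forced share a colour; let $n$ be one of them. Given $k$, choose another one, $m$, so large that Lemma~\ref{lem:stretch} provides a strategy $\sigma$ forcing $X^{\varepsilon/2}$ at scale $km$.

Stop each play of $\sigma$ when it reaches its target, and cut it after every $m$ steps. Adding empty pieces if necessary, we get exactly $Hk$ pieces. The player builds an imaginary play of $\sigma$ and a real play, one piece at a time. Let $q$ be their common last vertex, and $\mathcal C$ the set of kinds at scale $m$ of the possible next imaginary pieces. Then $(q,\mathcal C)$ belongs to the colour of $m$, hence to that of $n$. The player forces a real piece whose kind at scale $n$ is in $\mathcal C$, and extends the imaginary play by a piece of that kind.

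Measure the imaginary values and debts in units of $m$, and the real ones in units of $n$. By nonexpansiveness, their distance grows by at most $\eta$ per piece, so it ends up at most $Hk\eta=k\varepsilon/2$. Dividing by $k$ shows that the real debts lie in $knX^\varepsilon$.
\end{proof}

\subsection{From pebbles to debts}

Fix one player of a pebble game, with a poset $L$ of $\nu$ locations. For $R\subseteq L$, let $\up R$ be its upward closure. The words ``above'' and ``below'' allow equality. We will keep boundedly many pebbles in a finite control, and store the others in counters, one for each location.

A \emph{sketch} consists of at most $M$ \emph{shown} pebbles on $L$, for a constant $M$ fixed below, and of a set $R\subseteq L$ of \emph{heaps}, each carrying at least $\kappa$ shown pebbles. Its view is that of the shown pebbles. The initial sketch has $\kappa$ shown pebbles on $\bot$ and $R=\{\bot\}$. A \emph{turn} is a sequence of steps of the following form.
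\begin{itemize}
\item The first step chooses $R'\subseteq L$ such that every element of $R$ is below an element of $R'$, and every element of $R'$ is above an element of $R$.
\item Each intermediate step does nothing, moves a shown pebble upwards, hides a pebble, or reveals one. \emph{Hiding} removes a shown pebble from some $\ell\in R\cup R'$ and increments the counter of $\ell$. \emph{Revealing} adds a shown pebble to some $\ell\in R\cup R'$ and decrements that counter. At most $M$ pebbles may be shown at any time.
\item The last step requires $\kappa$ shown pebbles on each element of $R'$. It makes $R'$ the set of heaps and resets the counters of all other locations.
\end{itemize}
If the player has made $s$ steps and the counters have debts $D_\ell$, the player's \emph{load} is
\[
\max\Bigl(D_\bot+c\sum_{\ell\neq\bot}D_\ell,\ \ s/c\Bigr).
\]
The constants are $M_0:=\kappa\nu^\nu$, $M:=2\nu M_0+1$ and $c:=(3M+5)\nu$. In the next lemma, to \emph{copy} means to produce the same sequence of views, each without knowledge of the later ones.

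\begin{lemma}\label{lem:sketch}
\begin{enumerate}
\item[(i)] A sequence of nonempty moves made with $m\geq c$ pebbles can be copied by turns, with load at most $m$.
\item[(ii)] A sequence of turns can be copied by moves made with $m$ pebbles, as long as its load is at most $m-\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We adapt the counting argument of~\cite[Lemma~1]{GL23}. Call $\ell$ \emph{rich} if $\up\ell$ carries at least $\kappa\nu^{|\up\ell|}$ pebbles, and \emph{heavy} if moreover $\ell$ itself carries at least $\kappa$. A rich location stays rich. A maximal rich location $\ell$ is heavy, because each of the at most $\nu-1$ locations strictly above it carries fewer than $\kappa\nu^{|\up\ell|-1}$ pebbles. Initially $\bot$ is heavy. After each move we may therefore choose for $R'$ the set of heavy locations in $\up R$.

A location that is not heavy carries fewer than $M_0$ pebbles, and no pebble enters $L\setminus\up R$. By induction, $L\setminus\up R$ carries at most $M_0\,|L\setminus\up R|$ pebbles. We show all pebbles outside the heaps and $\kappa$ pebbles on each heap, which makes at most $\nu M_0$. The others are hidden.

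To copy a move, treat one at a time the pebbles that move or change status. Reveal the pebble if it was hidden, move it, and hide it if required. At most $M$ pebbles are shown meanwhile. For $\ell\neq\bot$ the counter equals the number of hidden pebbles on $\ell$, so it incurs no debt. The debt of $\bot$ is at most the number of pebbles initially hidden. A move of $j\geq1$ pebbles takes at most $3(j+M)+2\leq(3M+5)j$ steps, and each pebble moves fewer than $\nu$ times. So there are at most $cm$ steps.

(ii) Our $m$ pebbles consist of the shown ones, of as many hidden ones on each location as its counter indicates, and of \emph{spare} ones lying on heaps. Put
\[
a:=m-\kappa-D_\bot-c\sum_{\ell\neq\bot}D_\ell\geq0.
\]
We maintain that each minimal element of $R$ carries at least $\lfloor a/c\rfloor\nu^{|\up R|}$ spare pebbles, and that $\bot$ carries at least $a$ of them if $\bot\in R$. When $\bot\in R$, the second condition implies the first, since $c\geq\nu^\nu$. Both hold initially.

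When revealing a pebble on $\ell$ incurs a debt, we bring a spare pebble from a minimal element of $R$ below $\ell$. If $\ell=\bot$, then $\bot\in R$ and $a$ drops by one. Otherwise $a$ drops by $c$. The invariant survives in both cases.

Consider the last step of a turn. If $\up R'=\up R$, which is the case whenever $\bot\in R'$, the minimal heaps are unchanged. Otherwise $|\up R'|<|\up R|$. Each of the at most $\nu$ minimal elements of $R'$ can then receive its quota from a minimal element of $R$ below it. Finally, the remaining spare and hidden pebbles of $R\setminus R'$ move up to elements of $R'$ and become spare. All pebbles that are not shown now lie on heaps, so they do not affect the view.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:rate}
Let $\varphi\in\FOeq$, with partitioned processes. Then $f_\varphi$ is ultimately equal to a finite constant, or ultimately infinite, or of the form $\rho n+o(n)$ for a real $\rho>0$. In particular, $\rho(\varphi)$ exists in $[0,\infty]$.
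\end{theorem}

\begin{proof}
Since $f:=f_\varphi$ is ultimately nondecreasing, we may assume that it is ultimately finite and tends to infinity. By Lemma~\ref{lem:pebble} we can work in the pebble game of $\varphi$. Constants may depend on $\varphi$.

We first check that $f(n)=\Theta(n)$. By cutting out loops, any turn can be replaced by a turn of bounded length leading to the same sketch. After $T$ such turns the load is $O(T)$. So, by the two parts of Lemma~\ref{lem:sketch}, the first $T\geq1$ moves made with any large number of pebbles can be copied with any number of pebbles above $c'T$, for a constant $c'$. A player makes $O(n+1)$ moves against $n$ pebbles. For System this gives $f(n)=O(n)$. Environment beats any given $m$ with some large number of pebbles, hence with every number above $c''(m+1)$, for a constant $c''$. This gives $f(n)=\Omega(n)$.

Now form the debt game in which the players take turns alternately, each on their own sketch and counters. The player to whom the initial views are unfavourable starts. A player may end a turn only if the pair of views is then favourable to them. Besides the clock, we add for each player a counter decremented at each of their steps. The two loads, $\load_S$ and $\load_E$, are then nondecreasing, positively homogeneous and Lipschitz functions of the debt vector.

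Suppose a player wins the pebble game with a large number $x$ of pebbles against $y\geq\kappa$. In the debt game, this player can convert the opponent's turns into moves by Lemma~\ref{lem:sketch}(ii), and the winning answers into turns by Lemma~\ref{lem:sketch}(i). This works until the opponent's load exceeds $y-\kappa$. As loads bound the numbers of steps, the player forces a prefix of length $O(x+y)$ in which their own load is at most $x$ and the opponent's exceeds $y-\kappa$.

Assume for a contradiction that
\[
\liminf f(n)/n<a<a'<b'<b<\limsup f(n)/n,
\]
and fix $\theta$ with $1<\theta<a'/a$. For infinitely many $n$, System wins with $f(n)\leq an$ pebbles against $n$. At the scales $\lceil an/a'\rceil$, for such $n$ large enough, System therefore forces a fixed bounded subset $X_S$ of
\[
\{\load_S\leq a',\ \load_E\geq\theta\}.
\]
For infinitely many $n$, Environment wins with $n$ pebbles against $\lfloor bn\rfloor$. At these scales $n$, when large enough, Environment forces a fixed bounded subset $X_E$ of
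\[
\{\load_S\geq b',\ \load_E\leq1\}.
\]
Apply Lemma~\ref{lem:multiples} to each player, and multiply the two integers it provides. At this common scale System forces $X_S^\varepsilon$ and Environment forces $X_E^\varepsilon$. Let the two strategies play against each other. For small $\varepsilon$, the play has two prefixes, one with a strictly larger $\load_S$ and the other with a strictly larger $\load_E$. This is impossible, because neither load ever decreases.
\end{proof}

\section{Undecidability and irrational rates}

In this section Environment merely counts rounds, while System simulates a Petri net with zero tests. The formula cannot prevent System from cheating, since pebbles can be moved unseen between crowded locations. We arrange instead that cheating wastes pebbles. Charging for false counter tests is a familiar way to prove Krob's undecidability theorem for tropical automata~\cite{Krob}; see~\cite{ABK}, and Colcombet's proof as presented in~\cite{DGM}. In our setting the control state can be falsified too.

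A \emph{net} has finitely many places and transitions. A transition $t$ has an integer vector $v_t$ indexed by the places, a \emph{gain} $g_t\in\N$, and a set of \emph{tested} places, on which $v_t$ is nonnegative. A \emph{marking} is a nonnegative real vector $z$. The transition can fire if $z$ vanishes on the tested places and $z+v_t\geq0$, and it leads to $z+v_t$. We identify a place with its unit vector.

A \emph{faulty run} $w$ is a finite sequence of firings before, between and after which the marking may be replaced by any other. Its length $|w|$ is the number of firings, $\gain(w)$ is the sum of their gains, and its \emph{error} $\err(w)$ is the sum of the distances covered by the replacements. It is \emph{closed} if it starts and ends at the zero marking.

\begin{lemma}\label{lem:compile}
Given a net and integers $W,b\geq1$ and $r>\max_t(g_t+W\|v_t\|)$, put
\[
\cost(w):=r|w|-\gain(w)+W\err(w).
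\]
One can compute $\varphi\in\FOtwoeq$ such that, for all $m$ and $n$:
\begin{enumerate}
\item[(i)] if $(m,n)\in\Win(\varphi)$, some closed faulty run of length $\lfloor n/b\rfloor+1$ has cost at most $m$;
\item[(ii)] if some closed faulty run of length $\lfloor n/b\rfloor+1$ with integer markings has cost at most $m$, then $(m,n)\in\Win(\varphi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
System's locations are a least element $\bot$, a greatest element $\top$, the places, and some \emph{slots}. Each pair of a transition $t$ and a parity $i\in\{0,1\}$ has its own slots:
\begin{itemize}
\item $2Wv_t(p)$ \emph{entries} of $p$, for each place $p$ with $v_t(p)>0$;
\item $2W|v_t(p)|$ \emph{exits} of $p$, for each place $p$ with $v_t(p)<0$;
\item $r-g_t-W\|v_t\|$ \emph{plain} slots.
\end{itemize}
Apart from $\bot$ and $\top$, the order is generated by putting each place above its entries and below its exits. System \emph{displays} $(t,i)$ if the occupied slots are exactly those of $(t,i)$ and the places tested by $t$ are empty. Environment has $\bot$, $\top$, and $2b$ pairwise incomparable slots, $b$ of each parity. It displays $i$ if its occupied slots are exactly those of parity $i$.

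Take an action $a_\ell$ for each location $\ell\neq\bot$. Say that a process is at $\ell$ if the set of actions it has performed is $\{a_k:\bot<k\leq\ell\}$. This embeds each poset into the sets of actions ordered by inclusion. That a process $x$ is at $\ell$ is a Boolean combination of formulas $\exists y\,(y\sim x\land a(y))$. Call a player \emph{legal} if all their processes are at locations and they display something. Then
\[
\varphi:=\text{System is legal}\ \land\ (\text{Environment is legal}\to\text{the displayed parities agree})
\]
can be written in \FOtwoeq.

In the pebble game of $\varphi$, System moves first, each move must leave its player legal, and each player's parity alternates. A pebble in a slot must thus leave it at its owner's next move. So Environment can make $\lfloor n/b\rfloor$ moves and no more. System wins if and only if it can produce $\lfloor n/b\rfloor+1$ successive displays of alternating parities.

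(i) Consider such displays, with transitions $t_1,t_2,\dots$, and select one pebble in each slot of each display. A pebble is selected at most twice. If it is selected twice, this happens in an entry and then in an exit of one place $p$, and it lies on $p$ during the displays in between.

Define the marking of $p$ just before the $j$-th firing as follows. In the $j$-th display, count the selected pebbles in exits of $p$ and the twice selected pebbles lying on $p$, and divide by $2W$. Then $t_j$ can fire. Let $U$ be the number of pebbles selected exactly once, in an entry or an exit. Only these pebbles call for replacements, so we obtain a closed faulty run $w$ with $\err(w)\leq U/(2W)$. The number of distinct selected pebbles is
\[
\sum_j\bigl(r-g_{t_j}-W\|v_{t_j}\|\bigr)+\frac12\Bigl(\sum_j2W\|v_{t_j}\|+U\Bigr)\geq\cost(w).
\]

(ii) System represents each token by $2W$ pebbles. Tokens produced or consumed by a firing pass through the entries or exits of its display. Tokens added by a replacement come directly from $\bot$, and discarded pebbles go to $\top$. In a closed run, as many tokens are created as destroyed, so $\frac12(\sum_j\|v_{t_j}\|+\err(w))$ are created. With the plain slots, this takes at most $\cost(w)$ pebbles. The others stay on $\bot$.
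\end{proof}

For example, a net with no place and one transition of gain zero gives $f_\varphi(n)=r(\lfloor n/b\rfloor+1)$, so every positive rational is an exchange rate.

\subsection{Undecidability of $\Bal(\FOtwoeq)$}

\begin{theorem}\label{th:balanced}
$\Bal(\FOtwoeq)$ is undecidable. So is the question whether $\rho(\varphi)<1$, for $\varphi\in\FOtwoeq$.
\end{theorem}

\begin{proof}
We reduce from halting of two-counter machines started with empty counters~\cite{Minsky}. We may assume that no instruction has the same source and target, and that the halting state $q_h$ differs from the initial state $q_0$, has no outgoing instruction, and is only reached with empty counters.

The places of the net are the states and the counters. An instruction from $q$ to $q'$ becomes a transition of gain $0$, with vector $q'-q$ plus its effect on the counters. It tests all states except $q$, and also the relevant counter if it is a zero test. A \emph{restart} transition has gain $1$ and vector $q_0-q_h$, and tests all places except $q_h$. Let $\varphi$ be given by Lemma~\ref{lem:compile} with $W=2$ and $r=b=7$.

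Suppose the machine halts. Put a token on $q_0$, repeat the halting run and the restart up to the required length, and erase the final marking. The error is bounded, while the gain grows linearly with the length. So for some $\eta>0$ and all large $n$, System wins with every $m\geq(1-\eta)n$. Hence $\rho(\varphi)<1$, and $(n,n)\in\Win(\varphi)$ for large $n$.

Suppose the machine does not halt, and consider a closed faulty run. An error of at least $1$ precedes the first firing. We claim that the error between two consecutive restarts is at least $1/2$. Assume it is smaller. After the first of the two restarts, the marking is $q_0+xq_h$ for some $x\geq0$. At the next firing $q_0$ is nonempty, so this firing has source $q_0$ and tests $q_h$. Hence $x<1/2$. Up to the second restart, the markings are then at distance less than $1$ from the integer vectors obtained by adding the same transition vectors to $q_0$. These integer vectors must be nonnegative and vanish wherever they are tested. They form a halting run, a contradiction.

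Thus $\gain(w)\leq2\err(w)$ for every closed faulty run $w$, and $f_\varphi(n)\geq7(\lfloor n/7\rfloor+1)>n$ for all $n$. No pair $(n,n)$ is winning, and $\rho(\varphi)\geq1$.
\end{proof}

\subsection{Prescribing the exchange rate}

A real $\rho$ is \emph{computable in sublinear space} if a deterministic Turing machine, on input $1^k$ and with $o(k)$ work cells, outputs in binary an integer within $1$ of $4^k\rho$. Logarithmic space suffices for real algebraic numbers~\cite{Jerabek}. It also suffices for $e$ and $\pi$, by summing power series with the arithmetic of~\cite{HAB}.

\begin{theorem}\label{th:reals}
Every positive real computable in sublinear space is the exchange rate of a sentence of \FOtwoeq.
\end{theorem}

\begin{proof}
The net will run $x$ copies, in lockstep, of a machine that prints digits. After $k$ digits, $2^{-k}x$ copies remain, while the digits still to come are worth only about $4^{-k}x$. Derailing the computation will therefore cost more than it can earn.

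\medskip\noindent\emph{The machine.}
Let $\rho$ be the given real. Adding $2$ to its approximations gives integers $a_k$ with $\alpha_k:=a_k-4^k\rho\in[1,3]$. The digits
\[
d_k:=4a_{k-1}-a_k=4\alpha_{k-1}-\alpha_k\in\{1,\dots,11\}
\]
are determined by $a_{k-1}$ and $a_k$ modulo $16$, so they are computable in space $o(k)$. Fix an integer $j$, to be chosen at the end; implied constants will not depend on $j$. By telescoping,
\[
\alpha:=\alpha_j=\sum_{k\geq1}d_{j+k}4^{-k}.
\]

By the standard simulation of tapes by counters~\cite{FMR}, a counter machine computes $d_k$ from $k$ in time $2^{o(k)}$. We use a deterministic counter machine whose \emph{print} instructions output a digit and, as a side effect, double all counters. It starts with a chain of increments setting an index to $j$, and then prints $d_{j+1},d_{j+2},\dots$ To cancel the side effect, it clears its other counters before each print and halves the index afterwards. The $k$-th print happens at step $T(k)=O(2^{(j+k)/4})$, and until then the counters obey a bound of the same form.

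Each state has either one outgoing edge (an increment, a print or a skip), or two (a decrement and a zero test of the same counter). By inserting skips, we ensure that there is no self-loop and that no two edges join the same two states, in either direction. The first two states $q_0,q_1$ perform skips and are never revisited, and $q_0$ has no incoming edge. Finally, each state records the parity of the number of earlier prints.

\medskip\noindent\emph{The net.}
Put $C:=2+\lceil\sum_{k\geq1}2^{1-k}T(k)\rceil=O(2^{j/4})$. The places are the states, the counters, two \emph{stakes} $s_0,s_1$, and a \emph{fuel} place. The transitions are the following.
\begin{itemize}
\item An edge from $q$ to $q'$ other than a print has vector $q'-q$ plus its effect on the counters. It tests all states except $q$ and $q'$, and also the relevant counter if it is a zero test. The edge leaving $q_0$ additionally puts a token on $s_0$.
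\item An edge from $q$ to $q'$ printing $d$, where $q$ has parity $i$, has vector $q'-2q$. It tests $s_i$ and all states except $q$ and $q'$. It comes with a \emph{cash} transition of gain $Cd$ and vector $s_{1-i}-4s_i$, which tests all states except $q$.
\item A \emph{supply} transition puts a token on $q_0$, and tests all places except $q_0$ and the fuel.
\item An \emph{idle} transition has no test and affects only the fuel.
\end{itemize}
In addition, a supply adds $C-1$ tokens of fuel, and every other transition removes one. Only cash transitions have a nonzero gain.

\medskip\noindent\emph{Honest runs.}
Fire $x=4^k$ supplies, and simulate the machine up to its $k$-th print. Fire each edge until its source is empty, and cash the whole stake before each print. After $l$ prints, the current state holds $2^{-l}x$ tokens, each counter holds $2^{-l}x$ times its value, and the stake is $4^{-l}x$. By the choice of $C$ the fuel suffices. Idle until it is exhausted, and erase the marking. This closed run has length $Cx$, gain $Cx(\alpha-O(4^{-k}))$ and error $O(2^k2^{(j+k)/4})$. For fixed $j$, $r$ and $W$, its cost per firing tends to $r-\alpha$ as $k\to\infty$.

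\medskip\noindent\emph{Runs without supplies.}
Ignore the fuel and the idle transition for the moment. We claim that a faulty run $w$ without supplies, starting from $xq_0$ for a real $x\geq0$ and having error at most $E$, satisfies
\begin{equation}\label{eq:claim}
\gain(w)/C\leq\alpha x+W_0E,\qquad\text{where } W_0=O(2^{j/2}).
\end{equation}

Let $q_0,q_1,q_2,\dots$ be the states of the true computation. Let $u_i:=2^{-l}x$, where $l$ is the number of prints among its first $i$ steps. Phase $0$ starts with the run. Phase $i$ ends, and phase $i+1$ starts, just before the first firing from then on at which $q_i$ is empty. During phase $i$, only the edges incident with $q_i$ and the cash transition of $q_i$, if any, can fire. Consider the following statement about the start of phase $i$:
\begin{quote}
$(P_i)$\quad The states other than $q_i$ hold at most $E$ in total, $q_i$ holds $u_i$ up to $6iE$, and each counter holds $u_i$ times its true value up to $(3i^2+5i)E$.
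\end{quote}
Clearly $(P_0)$ holds. Suppose that $(P_i)$ holds, that $u_i>8(i+1)^2E$, and that phase $i$ ends. We show that its last firing is the edge from $q_i$ to $q_{i+1}$, and that $(P_{i+1})$ holds.

No firing of the phase adds tokens to a predecessor of $q_i$, so the edges entering $q_i$ fire at most $2E$ times in all. As $q_i$ is emptied, the edges leaving it fire at least $(u_i-6iE-E)/2>2E$ times. One of them, $e$, thus fires more than $E$ times. No firing of the phase removes tokens from the target of $e$, so this target stays nonempty after the last firing of $e$. But $e$ is the only transition that can fire when both its ends are nonempty. Hence $e$ is the last firing of the phase. In particular the other edge leaving $q_i$, if any, fires at most $E$ times.

Counting the tokens of $q_i$ now shows that $e$ fires $u_{i+1}$ times, up to $(6i+4)E$. The other firings and the replacements change each counter by at most $4E$. If $e$ decremented a counter of true value zero, that counter would become negative. If $e$ tested a counter of nonzero true value, that counter would stay positive throughout the phase. So $e$ is the correct edge. Its last firing tests all states except its ends, which gives the first part of $(P_{i+1})$. The deviation of the current state grows by at most $6E$, and that of a counter by at most $(6i+8)E$, which gives the rest.

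Call $k\geq1$ \emph{safe} if $2^{-k}x>8T(k)^2E$, and call $0$ safe as well. For a safe $k$, the preceding argument applies to all phases up to that of the $k$-th print. Put $d'_l:=d_{j+l}$ for $l\leq k$ and $d'_l:=12$ for $l>k$, and let $\beta_l:=\sum_{h\geq1}d'_{l+h}4^{-h}$. Then
\[
0\leq\beta_l\leq4,\qquad4\beta_l-\beta_{l+1}=d'_{l+1},\qquad\beta_k=\beta_{k+1}=4,\qquad\beta_0\leq\alpha+4^{1-k}.
\]
We follow the potential
\[
\beta_l\,\bigl(z(q_0)+z(s_{l\bmod2})\bigr)+\beta_{l+1}\,z(s_{(l+1)\bmod2})
\]
of the current marking $z$. The index $l$ starts at $0$ and increases at the last firing of each completed print phase, until it reaches $k$. At such a firing $q_0$ and $s_{l\bmod2}$ are empty, so the change of index does not affect the potential.

While $l<k$, the only cash transition that can fire is that of the next print, and it lowers the potential by exactly its digit. When $l=k$, every cash transition lowers it by $12$. The edge leaving $q_0$ can fire only when $l=0$ or $l=k$, and then preserves the potential, as do all other edges. Replacements raise it by at most $4E$ in total. As the potential is nonnegative,
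\[
\gain(w)/C\leq\beta_0x+4E\leq\alpha x+4^{1-k}x+4E.
\]
If all $k$ are safe, let $k$ tend to infinity. Otherwise take $k$ safe with $k+1$ not safe, so that
\[
4^{1-k}x\leq64\cdot2^{-k}\,T(k+1)^2E=O(2^{j/2})\,E.
\]
This proves \eqref{eq:claim}.

\medskip\noindent\emph{Closed runs.}
Let $w$ be a closed faulty run with $N$ supplies and error $E$, and cut it at the supplies. Fuel aside, each piece starts from a multiple of $q_0$. Within a piece, cap the content of $q_0$ at each moment by the number of firings of the edge leaving $q_0$ still to come in that piece. All firings remain possible, and the error does not increase. So \eqref{eq:claim} applies with $x$ at most the number of those firings in the piece. There are at most $N+E$ of them in the whole run. Counting fuel gives $(C-1)N\leq|w|-N+E$, that is, $CN\leq|w|+E$. Hence
\[
\gain(w)\leq\alpha C(N+E)+CW_0E\leq\alpha|w|+WE,
\]
where $W:=\lceil3+3C+CW_0\rceil=O(2^{3j/4})$. With this $W$, every closed faulty run costs at least $(r-\alpha)|w|$.

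\medskip\noindent\emph{The rate.}
Apply Lemma~\ref{lem:compile}. Part (i) gives $\rho(\varphi)\geq(r-\alpha)/b$. Part (ii), applied to repetitions of the honest runs, gives the reverse inequality, since the limit exists by Theorem~\ref{th:rate}. The lemma requires $r$ to exceed $\max_t(g_t+W\|v_t\|)=O(CW)=O(2^j)$. As $a_j\geq4^j\rho$, for large $j$ we may take $r:=a_j$ and $b:=4^j$. Then $\rho(\varphi)=(a_j-\alpha_j)/4^j=\rho$.
\end{proof}

In particular, $\Win(\varphi)$ need not be semilinear. If it is, then $f_\varphi$ is definable in Presburger arithmetic, and a finite exchange rate must be rational.

\section{Conclusion}

For \FOeq{} with partitioned processes, the least number of processes that System needs always has an asymptotic slope, and this slope can encode computations. Our proof of convergence gives no rate of convergence, because Lemma~\ref{lem:multiples} selects a colour that occurs infinitely often. We therefore leave open whether $\rho(\varphi)$, when finite, can be approximated to any given precision by an algorithm.

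\end{document}
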